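\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,a4}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newtheorem{exmp}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\FF}{{\mathbb F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}

\begin{document}

\title{The cost of an unknown filter in dynamical sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $B$ be the convolution with an unknown low-pass filter, let $x$ be an
unknown signal, and suppose that $x,Bx,\dots,B^{L-1}x$ are observed at every
$m$-th location. A known filter calls for $L=m$ time levels, and the existing
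methods for an unknown one use $L=2m$. We determine how many of the additional
levels are necessary. For complex signals on $\ZZ_d$, almost sure recovery of
$B$ is possible exactly when $L\ge 5m/4$. If $m<L<5m/4$, the symbol $\ph$ of
$B$ is regular, and $x$ is Gaussian, then the largest distance from $B$ to a
low-pass operator that fits the data is asymptotic to
$\|\ph'\|_\infty\log d/(4d\log\log d)$, regardless of $L$. On $\ZZ$, for a
prevalent set of signals, $m$ levels together with any prescribed infinite set
of samples from the next level determine both $B$ and $x$. For Gaussian signals
that decay like $|n|^{-\alpha}$, the number of levels needed jumps from $m+1$
to $\lceil 5m/4\rceil$ when $\alpha$ exceeds $3/2$. Real signals are treated as
well.
\end{abstract}
\maketitle

\section{Introduction.}

A network of sensors that is too coarse to resolve a diffusing field can make
up for this by recording the field several times. If there is a sensor at every
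$m$-th site and the filter driving the evolution is known, then, apart from a
few exceptional frequencies, $m$ time levels are necessary and sufficient for
recovering the initial state \cite{ADK13,ADK14}. Aldroubi and Krishtal
\cite{AK} showed that an unknown low-pass filter can be found as well, at the
price of using $2m$ levels. Tang \cite{T} proved the corresponding result on
$\ZZ$, again with $2m$ levels. The levels $0,\dots,2m-1$ are treated as the
minimal requirement in \cite[Section 2.3]{AHK}, and the recent robust method of
\cite{CHWY} is built on the same Hankel matrices. We refer to \cite{BH} for
phaseless measurements and to \cite{ACKM} for a survey.

In this paper we ask whether the doubling is necessary. For arbitrary complex
filters it is forced by a count of parameters. A low-pass filter, however, has
a real, even and monotone symbol, and in \cite{AK,T} monotonicity serves to put
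the eigenvalues in order after they have been found. We show that it can do far
more: it replaces all but one of the $m$ additional levels, asymptotically on a
cyclic group and exactly on $\ZZ$.

Three earlier ideas enter our arguments. The first is that several sequences
with a common annihilating polynomial reveal it sooner than one sequence does
\cite{C94,BHRV}. Our exact threshold on a cyclic group is an elementary
application of this. The second is that a system with more outputs than inputs
can be identified blindly from the linear relations among its outputs
\cite{XLTK,ALM}. There the filters have a fixed finite length, whereas in our
problem the number of unknown filter values is proportional to the number of
samples, and they are constrained only by inequalities. The third is that, for
$p>2$, very sparse translates of one function can span $L^p$ \cite{FOSZ}. We
need a discrete version of this fact that holds for almost every generator.

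We now fix the setting. As in \cite{AK}, the integer $m\ge3$ is odd. The
\emph{signal} $x$ belongs to $\ell^2(\ZZ_d)$, where $d=mJ$ and $J\ge3$ is odd,
or to $\ell^2(\ZZ)$. All signals take values in a fixed field $\FF$, and we put
\[
\kappa=\begin{cases}4,&\FF=\CC,\\ 2,&\FF=\RR,\end{cases}
\qquad L_*=m+\lceil m/\kappa\rceil .
\]
We write $\hat x(\xi)=\sum_n x(n)e^{-2\pi in\xi}$, where $\xi\in\frac1d\ZZ$ in
the finite case, and we let $B_\ph$ be the operator that multiplies $\hat x$ by
$\ph$. A symbol $\ph:\RR\to(-1,1]$ is \emph{low-pass} if it is continuous,
even, $1$-periodic, and strictly decreasing on $[0,\frac12]$. It is
\emph{regular} if, in addition, $\ph\in C^2(\RR)$ and $\ph'<0$ on
$(0,\frac12)$. On $\ZZ_d$ only the values at the \emph{grid points}
$k/d\in[0,\frac12]$ matter, and these may be any strictly decreasing sequence
in $(-1,1]$. The sampler $S_m$ multiplies a signal by the indicator of the
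multiples of $m$, and the \emph{dynamical samples} are
\[
y_\ell=S_mB_\ph^\ell x,\qquad \ell=0,\dots,L-1 .
\]

Our results are as follows. On $\ZZ_d$, the operator is almost surely
determined if and only if $L\ge L_*$. If $L\le m$, the uncertainty in the
operator stays bounded below as $d$ grows. In the whole intermediate range
$m<L<L_*$, for a regular symbol and a Gaussian signal, the uncertainty in the
operator norm is
\[
(1+o(1))\,\frac{\|\ph'\|_\infty}{\kappa}\cdot\frac{\log d}{d\log\log d}.
\]
Thus the first additional level does almost all of the work, and the following
ones do not even change the constant until $L_*$ is reached. On $\ZZ$, for
almost every signal, an arbitrarily sparse infinite part of the first
additional level removes the uncertainty completely.

In Section \ref{sec2} we describe the filters that fit the data by means of
annihilating polynomials. The threshold $L_*$ is derived in Section \ref{sec3}.
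Section \ref{sec4} contains the proof of the above asymptotic formula (Theorem
\ref{main}) and a least squares algorithm that uses $m+1$ levels. Section
\ref{sec5} deals with signals on $\ZZ$ (Theorems \ref{sparse} and \ref{decay}).

\section{Annihilating polynomials and consistent filters}\label{sec2}

\begin{defn}
A low-pass symbol $\psi$ is \emph{$L$-consistent} with $(\ph,x)$ if there is a
signal $x'$ such that $S_mB_\psi^\ell x'=y_\ell$ for $0\le\ell<L$. The
\emph{radius of ambiguity} $R_L(\ph,x)$ is the supremum of $\|B_\psi-B_\ph\|$
over all such $\psi$.
\end{defn}

For $\theta\in(0,\frac12)$ and $r=0,\dots,m-1$, let
\[
\xi_r(\theta)=\frac1m\begin{cases} r/2+\theta,& r\text{ even},\\
(r+1)/2-\theta,& r\text{ odd}.\end{cases}
\]
The map $\xi_r$ is an affine bijection onto the \emph{band}
$(\frac r{2m},\frac{r+1}{2m})$, and the solutions of $m\xi\equiv\theta$ modulo
$1$ are the points $(-1)^r\xi_r(\theta)$. On $\ZZ$ we let $\theta$ range over
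$\Theta=(0,\frac12)$. On $\ZZ_d$ we let it range over
$\Theta=\{j/J:1\le j\le\frac{J-1}2\}$, so that $\xi_r(\Theta)$ is the set of
grid points in the $r$-th band. We often omit $\theta$ from the notation.

Let $g_r(\theta)\in\RR^\kappa$ list the real and imaginary parts of
$\hat x((-1)^r\xi_r)$ and, if $\FF=\CC$, also those of $\hat x(-(-1)^r\xi_r)$.
Put $\lambda_r=\ph(\xi_r)$. By the Poisson summation formula,
\[
m\,\hat y_\ell(\pm\theta/m)=\sum_r\lambda_r^\ell\,\hat x(\pm(-1)^r\xi_r).
\]
Since the $\lambda_r$ are real, knowing $y_\ell$ amounts to knowing the vectors
\begin{equation}\label{zl}
z_\ell(\theta)=\sum_{r=0}^{m-1}\lambda_r(\theta)^\ell g_r(\theta),\qquad
\theta\in\Theta,
\end{equation}
and, in the finite case, the number $\hat y_\ell(0)$. On $\ZZ$, identities that
involve $g_r$ are understood to hold for almost every $\theta$.

Given a second low-pass symbol $\psi$, we set $\mu_r=\psi(\xi_r)$ and
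\[
p_\theta(t)=\prod_r(t-\lambda_r),\qquad q_\theta(t)=\prod_r(t-\mu_r),\qquad
w_r(\theta)=q_\theta(\lambda_r).
\]
Both $\lambda_r$ and $\mu_r$ decrease strictly with $r$. Hence the vector
$w(\theta)\in\RR^m$ vanishes if and only if $\mu_r=\lambda_r$ for all $r$.
Finally, let $M_s(\theta)$ be the $\kappa s\times m$ matrix whose $r$-th column
is $(g_r,\lambda_rg_r,\dots,\lambda_r^{s-1}g_r)$.

\begin{lem}\label{rel}
Fix $\theta$ and $s\ge0$. There exist $g_r'\in\RR^\kappa$ with
$\sum_r\mu_r^\ell g_r'=z_\ell$ for $0\le\ell<m+s$ if and only if $M_sw=0$.
\end{lem}

\begin{proof}
The first $m$ equations form an invertible Vandermonde system and determine the
$g'_r$. Write $q_\theta(t)=\sum_\ell\alpha_\ell t^\ell$. The sequence
$\sum_r\mu_r^\ell g'_r$ satisfies the recurrence with characteristic polynomial
$q_\theta$. The remaining equations are therefore equivalent to
$\sum_\ell\alpha_\ell z_{k+\ell}=0$ for $0\le k<s$. By \eqref{zl}, the left
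side equals $\sum_r\lambda_r^kw_rg_r$.
\end{proof}

In particular, an $(m+s)$-consistent symbol satisfies $M_sw=0$ on $\Theta$. On
$\ZZ_d$ the converse holds if $\psi=\ph$ on $\frac1m\ZZ$, since we may take
$\hat x'=\hat x$ there.

\begin{lem}\label{rank}
For fixed distinct $\lambda_r$, any $\min\{\kappa s,m\}$ columns of $M_s$ are
linearly independent for almost every $(g_r)\in\RR^{\kappa m}$.
\end{lem}

\begin{proof}
Minors are polynomials in $(g_r)$, so one example suffices. Split the chosen
indices into $\kappa$ groups of at most $s$ elements, and let $g_r$ be the
$k$-th basis vector of $\RR^\kappa$ for $r$ in the $k$-th group. After a
permutation of rows and columns, the submatrix is block diagonal, with
Vandermonde blocks of full column rank.
\end{proof}

The next lemma allows us to go back from $w$ to the roots.

\begin{lem}\label{roots}
Let $\Delta=\min_{r\ne k}|\lambda_r-\lambda_k|$. Given $w\in\RR^m$, put
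$u_r=w_r/p_\theta'(\lambda_r)$, and assume that $U=\sum_r|u_r|<\Delta/4$. Then
the monic polynomial $q$ of degree $m$ with $q(\lambda_r)=w_r$ has real roots
$\mu_0>\dots>\mu_{m-1}$, and
\[
|\mu_r-\lambda_r|\le2U,\qquad |\mu_r-\lambda_r+u_r|\le4U^2/\Delta .
\]
\end{lem}

\begin{proof}
Assume $U>0$. We have $q(t)=p_\theta(t)\big(1+\sum_ku_k/(t-\lambda_k)\big)$,
and on the circle $|t-\lambda_r|=2U$ the sum has modulus at most $\frac12$. By
Rouch\'e's theorem, the circle encloses exactly one root $\mu_r$, which is real
by symmetry. The second estimate follows from
\[
\mu_r-\lambda_r+u_r=-(\mu_r-\lambda_r)\sum_{k\ne r}\frac{u_k}{\mu_r-\lambda_k}.
\qedhere
\]
\end{proof}

\section{Exact recovery on a cyclic group}\label{sec3}

We first dispose of the frequencies that belong to no band.

\begin{lem}\label{anchor}
For almost every $x\in\FF^d$, every $(m+1)$-consistent symbol coincides with
$\ph$ on $\frac1m\ZZ$.
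\end{lem}

\begin{proof}
We have $m\hat y_\ell(0)=\sum_{k=0}^{(m-1)/2}h_k\ph(k/m)^\ell$, where
$h_0=\hat x(0)$ and $h_k=\hat x(k/m)+\hat x(-k/m)$ for $k>0$. Almost surely no
$h_k$ vanishes. A consistent pair gives a second representation of this form
for $0\le\ell\le m$. The two representations together involve at most $m+1$
nodes, so they coincide by the invertibility of Vandermonde matrices.
Monotonicity matches the nodes in order.
\end{proof}

\begin{thm}\label{exact}
Let $\ph$ be a low-pass symbol, and consider signals on $\ZZ_d$.
\begin{enumerate}
\item If $L\ge L_*$, then $R_L(\ph,x)=0$ for almost every $x$.
\item If $L<L_*$, then $R_L(\ph,x)>0$ for every $x$.
\item If $L\le m$, then $R_L(\ph,x)\ge\ph(\frac1{3m})-\ph(\frac1m)$ for every
$x$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $s=L-m$. In case (1) we have $\kappa s\ge m$, so almost surely all the
matrices $M_s(\theta)$ are injective by Lemma \ref{rank}. Lemmas \ref{rel} and
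\ref{anchor} show that a consistent symbol equals $\ph$ at every grid point.

In case (3), every low-pass $\psi$ that equals $\ph$ on $\frac1m\ZZ$ is
consistent. We can choose $\psi(1/d)$ arbitrarily close to $\ph(1/m)$, and
$1/d\le 1/(3m)$.

For (2) we may now assume $0<\kappa s<m$. Fix one $\theta\in\Theta$ and a small
nonzero $w\in\ker M_s(\theta)$. Replace the values $\lambda_r(\theta)$ by the
roots from Lemma \ref{roots}, and keep all other values of $\ph$ on the grid.
This gives a different low-pass sequence, which is consistent by Lemma
\ref{rel}.
\end{proof}

\begin{rem}
In case (1), the coefficients of $p_\theta$ are the unique solution of the
linear system $z_{k+m}+\sum_{\ell<m}\alpha_\ell z_{k+\ell}=0$, $0\le k<L-m$.
Since a low-pass operator is determined by its spectrum, $L_*$ is also the
threshold for spectral recovery.
\end{rem}

\section{Recovery of the evolution operator from $m+1$ time levels}\label{sec4}

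In this section $m$ and a regular symbol $\ph$ are fixed, $d\to\infty$, and $x$
is a standard Gaussian vector in $\FF^d$. Scaling $x$ does not affect $R_L$, so
we may assume that the $g_r(\theta)$ are independent standard Gaussian vectors
in $\RR^\kappa$. We write
\[
N=\frac{\log d}{\log\log d},\quad \Lambda=\|\ph'\|_\infty,\quad
K=\|\ph''\|_\infty,\quad \sigma(t)=\min\{t,\tfrac12-t\}.
\]
The positive constants $c$, $C$, and those implied by $\asymp$, may depend on
$\ph$, $m$ and the parameters fixed in a given argument, but not on $d$,
$\theta$ or $\psi$.

\begin{thm}\label{main}
If $m<L<L_*$, then
\[
\frac{d\log\log d}{\log d}\,R_L(\ph,x)\longrightarrow
\frac{\|\ph'\|_\infty}{\kappa}\qquad\text{in probability.}
\]
\end{thm}

The reason for the upper bound is that the vectors $w(\theta)$ must lie in the
independent random subspaces $\ker M_1(\theta)$, while the monotonicity of
$\psi$ keeps their total variation small. These two requirements cannot be met
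on a long stretch of frequencies.

\begin{defn}
A \emph{run} is a set $I$ of consecutive points of $\Theta$. For $f:I\to\RR$,
let $\|f\|_I$ be the sum of $\max_I|f|$ and the total variation of $f$ on $I$.
A run is \emph{$A$-exceptional} if there is $v:I\to\RR^m$ such that
$\|v_r\|_I\le A$ for all $r$ and
\[
M_1(\theta)v(\theta)=0,\qquad\max_r|v_r(\theta)|\ge1,\qquad\theta\in I .
\]
\end{defn}

Note that $\|fg\|_I\le\|f\|_I\|g\|_I$.

\begin{lem}\label{entropy}
Fix $A\ge1$. A run of $n$ points is $A$-exceptional with probability at most
$(C/n^\kappa)^n$.
\end{lem}

\begin{proof}
We may assume $n\ge4$. Round the entries of $v$ down to multiples of $1/n$, and
call the result $\tilde v$. The initial values and the increments of
$n\tilde v$ form a vector in $\ZZ^{mn}$ of $\ell^1$-norm at most $mn(A+1)$.
Since $\sum_{k\in\ZZ}2^{-|k|}=3$, there are at most $2^{mn(A+1)}3^{mn}$ such
vectors. For every $\theta\in I$ we have
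$\frac12\le\max_r|\tilde v_r|\le A+1$ and
\begin{equation}\label{ball}
\Big|\sum_k\tilde v_kg_k\Big|\le\frac1n\sum_k|g_k| .
\end{equation}

Fix a possible $\tilde v$ and a point $\theta$. Choose $r$ with
$|\tilde v_r|\ge\frac12$, condition on $g_k$ for $k\ne r$, and put
$S=\sum_{k\ne r}|g_k|$. Inequality \eqref{ball} first gives
$|g_r|\le4(A+2)S$, and then confines $g_r$ to a fixed ball of radius $CS/n$.
Hence it has probability at most $Cn^{-\kappa}\,\mathbb ES^\kappa$. We multiply
these bounds over $\theta\in I$ and sum over $\tilde v$.
\end{proof}

\begin{cor}\label{noruns}
Fix $A\ge1$ and $\eps>0$. With probability tending to one, there is no
$A$-exceptional run $I$ such that
\begin{enumerate}
\item[(a)] $|I|\ge(1+\eps)N/\kappa$, or
\item[(b)] $|I|\ge\sqrt N$ and $\sigma(\theta)\le A|I|/d$ for all $\theta\in I$.
\end{enumerate}
\end{cor}

\begin{proof}
There are at most $d$ runs of each length, so the probability in case (a) is at
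most $d^{-\eps+o(1)}$. In case (b) there are at most $Cn$ runs of length $n$,
and $\sum_nn(C/n^\kappa)^n$ converges.
\end{proof}

Next, we have to show that a large error $\psi-\ph$ produces an exceptional
run. The difficulty is that the $\lambda_r$ collide in pairs as $\theta$
approaches $0$ or $\frac12$. If $\theta\le\frac14$, we call the index $0$
\emph{single} and form the pairs $\{1,2\},\dots,\{m-2,m-1\}$. If
$\theta>\frac14$, we call $m-1$ single and form the pairs
$\{0,1\},\dots,\{m-3,m-2\}$. Put $\sigma_r=\sigma(\xi_r(\theta))$. Then
$|\xi_r-\xi_k|=2\sigma(\theta)/m$ for a pair, and
$|\xi_r-\xi_k|\ge\frac1{2m}$ for all other $r\ne k$. Also,
$\sigma_r=\sigma(\theta)/m$ for the single index, and $\sigma_r\ge\frac1{4m}$
for the others. Since $\ph$ is regular, we get
\begin{equation}\label{geo}
|\lambda_r-\lambda_k|\asymp\begin{cases}\sigma(\theta),&\{r,k\}\text{ a pair},\\
1,&\text{other }r\neq k,\end{cases}\qquad
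\sigma_r\asymp\begin{cases}\sigma(\theta),&r\text{ single},\\
1,&\text{otherwise}.\end{cases}
\end{equation}
The two degenerations balance each other:
\begin{equation}\label{bal}
\sigma_r\,|p_\theta'(\lambda_r)|\asymp\sigma(\theta)\qquad\text{for every }r.
\end{equation}

Because $\ph'(0)=\ph'(\frac12)=0$, we have $|\ph'|\le\min\{\Lambda,K\sigma\}$
on $[0,\frac12]$. We shall measure errors against the weights
\[
\omega_H(\xi)=H\min\{\Lambda,K(\sigma(\xi)+H)\},\qquad H>0,
\]
which are chosen so that $|\ph'|\le\omega_H(\xi)/H$ within distance $H$ of
$\xi$. No constant below depends on $H$.

\begin{lem}\label{det}
For every $b>0$ there is $A$ with the following property. Let $\psi$ be
$(m+1)$-consistent, and let $|\psi-\ph|\le\omega_H$ at all grid points. Let $I$
be a run of at most $Hd+1$ points such that
\[
\sigma(\theta)\ge bH\quad\text{and}\quad
\max_r\frac{|\mu_r-\lambda_r|}{\sigma_r}\ge bH\qquad\text{for all }\theta\in I.
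\]
Then $I$ is $A$-exceptional.
\end{lem}

\begin{proof}
The diameter of $I$ is at most $mH$, so $\sigma(\theta)\asymp\gamma$ on $I$ for
some $\gamma\ge bH$. By \eqref{geo}, each of the quantities $\sigma_r$ and
$|\lambda_r-\lambda_k|$, $k\ne r$, is at least $cH$ and changes by at most a
bounded factor along $I$. (If $I$ straddles $\frac14$, they are all of order
one.)

It follows that $|\mu_r-\lambda_r|\le CH\sigma_r$. Since $\xi_r$ moves by at
most $H$, the variation of $\lambda_r$ on $I$ is at most $CH\sigma_r$. The
function $\mu_r$ is monotone, so its variation is the difference of its end
values, and this is at most $CH\sigma_r$ as well. Thus
\[
\|\lambda_r-\mu_r\|_I\le CH\sigma_r,\qquad
\|\lambda_r-\mu_k\|_I\le C|\lambda_r-\lambda_k|,\quad k\ne r .
\]
Multiplying these bounds and using \eqref{bal}, we obtain
$\|w_r\|_I\le CH\gamma$.

Now fix $\theta\in I$. For a small constant $\eta\in(0,b)$, the intervals
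$\{t:|t-\lambda_r|<\eta H\sigma_r\}$ are disjoint. If each of them contained a
root of $q_\theta$, the $r$-th one would contain $\mu_r$ for every $r$,
contrary to the hypothesis. Hence there is $r$ such that
$|\lambda_r-\mu_k|\ge\eta H\sigma_r$ for all $k$. We claim that
\[
|\lambda_r-\mu_k|\ge c|\lambda_r-\lambda_k|,\qquad k\ne r.
\]
This is clear if $|\mu_k-\lambda_k|\le\frac12|\lambda_r-\lambda_k|$. Otherwise
$H\ge c|\lambda_r-\lambda_k|$, and it is enough to check that $\sigma_r\ge c$.
If $r$ is not single, this is part of \eqref{geo}. If $r$ is single, then
$\sigma_r\ge cH$, and $H\ge c|\lambda_r-\lambda_k|$ is bounded below. The claim
and \eqref{bal} give
$|w_r|\ge cH\sigma_r|p'_\theta(\lambda_r)|\ge c'H\gamma$. By Lemma \ref{rel},
the function $v=w/(c'H\gamma)$ has the required properties.
\end{proof}

\begin{prop}\label{upper}
For every $\eps\in(0,\frac14)$, with probability tending to one,
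\[
R_{m+1}(\ph,x)\le\frac{1+\eps}{1-4\eps}\cdot\frac{\Lambda N}{\kappa d}.
\]
\end{prop}

\begin{proof}
Let $\theta_*=\frac12-\frac1{2J}$ be the last point of $\Theta$, so that
$\xi_{m-1}(\theta_*)$ is the last grid point. The event
\begin{equation}\label{T}
\sum_{r<m-1}|g_r(\theta_*)|<T\,|g_{m-1}(\theta_*)|
\end{equation}
has a probability that is independent of $d$ and tends to one as $T\to\infty$.
It therefore suffices to fix $T$ and to prove the estimate for large $d$,
assuming \eqref{T} and the conclusions of Lemma \ref{anchor} and Corollary
\ref{noruns}. Here $A$ is a sufficiently large constant depending on $\ph$,
$m$, $\eps$ and $T$.

Let $\psi$ be $(m+1)$-consistent with $B_\psi\ne B_\ph$, and put
$\delta=\psi-\ph$. Let $H$ be the least number such that $|\delta|\le\omega_H$
on the grid. Then $\|B_\psi-B_\ph\|\le\Lambda H$, and $H\le C$ because
$|\delta|\le2$. Suppose, to the contrary, that
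\begin{equation}\label{big}
(1-4\eps)Hd>(1+\eps)N/\kappa .
\end{equation}
We shall use the following fact, for two values of a constant $\beta\in(0,1)$.

\smallskip
\noindent$(*)$ \emph{If $V\subset[0,\frac12]$ is an interval of length at least
$\beta H$, and $|\delta|\ge\beta H\sigma$ at its grid points, then $V$ contains
no endpoint of a band.}
\smallskip

Indeed, otherwise $V$ contains an interval of length
$\min\{\beta H/2,\frac1{2m}\}\asymp H$ that lies in one band and abuts an
endpoint of that band. The grid points in the middle third of this interval
correspond to a run $I$ with $|I|\asymp Hd$ and $\sigma(\theta)\asymp H$. This
run is $A$-exceptional by Lemma \ref{det}, which is excluded by \eqref{big} and
Corollary \ref{noruns}(b).

Choose a grid point $\xi^*$ with $|\delta(\xi^*)|=\omega_H(\xi^*)$. Let
$V=[\xi^*-(1-\eps)H,\xi^*]$ if $\delta(\xi^*)>0$, and
$V=[\xi^*,\xi^*+(1-\eps)H]$ otherwise. The symbol $\psi$ decreases on
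$[0,\frac12]$, and $\ph$ changes by at most $(1-\eps)\omega_H(\xi^*)$ on $V$.
Using also $H\le C$, we find that every grid point $\xi\in V$ satisfies
\begin{equation}\label{persist}
|\delta(\xi)|\ge\eps\,\omega_H(\xi^*)\ge cH(\sigma(\xi^*)+H)
\ge cH\max\{\sigma(\xi),H\}.
\end{equation}
In particular, $0\notin V$, since $\delta(0)=0$ by Lemma \ref{anchor}.

Assume first that $V\subset[0,\frac12]$. By $(*)$, the interval $V$ lies in one
band. Remove a piece of length $\eps H$ from each of its ends. At least
$(1-4\eps)Hd$ grid points remain, and they correspond to a run on which
$\sigma(\theta)\ge m\eps H$. This run is $A$-exceptional by Lemma \ref{det},
which is excluded by \eqref{big} and Corollary \ref{noruns}(a).

It remains to consider the case when $V$ extends beyond $\frac12$. Then
\eqref{persist} holds at the last grid point, so
$|\mu_{m-1}-\lambda_{m-1}|\ge cH^2$ at $\theta=\theta_*$. At this $\theta$, let
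$\rho=\max_{r<m-1}|\mu_r-\lambda_r|$, and suppose that $\rho<\eta H$ for a
small constant $\eta$. The index $m-1$ is single and
$\sigma(\theta_*)\asymp1/d$, so \eqref{geo} and $1/d\le H\le C$ give
\[
|w_{m-1}|\ge cH^2,\qquad
|w_r|\le C\rho(\rho+1/d)\le C\eta H^2,\quad r<m-1 .
\]
On the other hand, $M_1w=0$ and \eqref{T} imply
$|w_{m-1}|\le T\max_{r<m-1}|w_r|$. This is impossible if $\eta$ is small enough
in terms of $T$.

Hence $|\delta(\xi')|\ge\eta H$ at a point $\xi'=\xi_r(\theta_*)$ with $r<m-1$.
By monotonicity, $|\delta|\ge\eta H/2$ at the grid points of an interval of
length $\min\{\frac{\eta H}{2\Lambda},\frac1{4m}\}\asymp H$ with endpoint
$\xi'$. The point $\xi'$ is at distance $\frac1{2d}$ from a band endpoint other
than $0$ and $\frac12$. If necessary, we extend the interval to this endpoint,
which adds no grid points. The resulting interval lies in $[0,\frac12]$ and
contradicts $(*)$.
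\end{proof}

The matching lower bound comes from a stretch of frequencies on which $\hat x$
happens to be small. On such a stretch the symbol can be made almost constant.

\begin{prop}\label{lower}
Let $m<L<L_*$ and $\eps\in(0,\frac12)$. With probability tending to one,
\[
R_L(\ph,x)\ge(1-3\eps)\frac{\Lambda N}{\kappa d}.
\]
\end{prop}

\begin{proof}
Let $s=L-m$, so that $\kappa s\le m-1$. Choose an index $k$ and a nondegenerate
compact interval $\Theta_0\subset(0,\frac12)$ on which
$|\ph'(\xi_k(\theta))|\ge(1-\eps)\Lambda$. On $\Theta_0$, the $\lambda_r$ are
uniformly separated and $|\ph'(\xi_r)|\ge c$ for all $r$.

Let $M'$ be the matrix $M_s$ without its $k$-th column. For the choice of
$(g_r)_{r\ne k}$ in the proof of Lemma \ref{rank}, this matrix has a right
inverse whose norm is bounded uniformly on $\Theta_0$. So there is $C_0$ such
that $M'$ has a right inverse of norm at most $C_0$ for all $(g_r)_{r\neq k}$
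in a fixed neighborhood of that choice.

Put $n=\lfloor(1-\eps)N/\kappa\rfloor$. Call $\theta\in\Theta\cap\Theta_0$ good
if $(g_r)_{r\ne k}$ lies in this neighborhood and $|g_k|\le1/(n\log n)$. A run
of $n$ points in $\Theta_0$ consists of good points with probability at least
\[
\big(c(n\log n)^{-\kappa}\big)^n=d^{-1+\eps+o(1)} .
\]
There are at least $cd/n$ disjoint such runs, and they are independent. With
probability tending to one, one of them consists of good points. Enumerate it
as $\theta_1,\dots,\theta_n$ so that $\xi_k(\theta_j)$ increases with $j$.

Let $\tau_j=(1-2\eps)\Lambda j/d$. At $\theta_j$, set
$w_k=-\tau_jp'_{\theta_j}(\lambda_k)$ and use the right inverse of $M'$ to
complete $w$ to a vector in $\ker M_s$. The other entries of $w$ are
$O(\tau_j/(n\log n))=o(1/d)$. Since $n^2/d^2=o(1/d)$, Lemma \ref{roots} gives,
uniformly in $j$,
\[
\mu_k=\lambda_k+\tau_j+o(1/d),\qquad \mu_r=\lambda_r+o(1/d),\quad r\ne k .
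\]
Let $\psi$ take these values at the points $\xi_r(\theta_j)$, and let
$\psi=\ph$ at the other grid points.

In a grid step that arrives at $\xi_k(\theta_j)$ from the left, $\psi-\ph$
increases by $(1-2\eps+o(1))\Lambda/d$, while $\ph$ decreases by at least
$(1-\eps-o(1))\Lambda/d$. In any other step that involves a modified value,
$\psi-\ph$ increases by at most $o(1/d)$, while $\ph$ decreases by at least
$c/d$. The first and last values are unchanged. Thus $\psi$ is low-pass, and it
is $L$-consistent by Lemma \ref{rel}. Finally,
$\|B_\psi-B_\ph\|\ge\tau_n-o(1/d)$.
\end{proof}

Since $R_L\le R_{m+1}$ for $L>m$, Propositions \ref{upper} and \ref{lower}
prove Theorem \ref{main}.

\begin{exmp}
The filter $(\frac14,\frac12,\frac14)$ has the regular symbol $\cos^2\pi\xi$.
Let $m=9$ and $\FF=\CC$. The algorithm of \cite{AK} uses $18$ levels, whereas
$12$ are necessary and sufficient. With $10$ or $11$ levels, the radius of
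ambiguity is asymptotic to $\pi\log d/(4d\log\log d)$.
\end{exmp}

\subsection{Algorithm}
By Proposition \ref{upper}, every low-pass symbol that fits $m+1$ levels is a
good approximation of $\ph$. Finding such a symbol is a nonlinear problem. At
the cost of logarithmic factors, it can be avoided by letting neighboring
frequencies share one annihilating polynomial. Put $n=\lceil10\log d\rceil$.

\medskip
\emph{Step I}. For each $\theta\in\Theta$ with $\sigma(\theta)\ge n^2/J$, let
$\theta_j=\theta+j/J$, $0\le j<n$, and
\begin{enumerate}
\item find a real monic polynomial $q(t)=\sum_{\ell=0}^m\alpha_\ell t^\ell$
that minimizes $\sum_j\big|\sum_\ell\alpha_\ell z_\ell(\theta_j)\big|^2$;
\item assign the real parts of its roots, in decreasing order, to
$\xi_0(\theta),\dots,\xi_{m-1}(\theta)$.
\end{enumerate}

\emph{Step II}. Assign to each remaining grid point the value at a nearest
point treated in Step I.

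\begin{prop}
With probability tending to one, the values assigned in Step I differ from
those of $\ph$ by at most $C\log d/d$, and the values assigned in Step II by at
most $C\log^2d/d$.
\end{prop}

\begin{proof}
Stack the matrices $M_1(\theta_j)$ into a $\kappa n\times m$ Gaussian matrix.
Its singular values are within $\sqrt m+t$ of $\sqrt{\kappa n}$ with
probability at least $1-2e^{-t^2/2}$ \cite{DS}. Taking $t=\sqrt{\kappa n}/2$,
we may assume that they are of order $\sqrt n$ for all $\theta$ in Step I. That
step minimizes the seminorm
\[
Q(f)=\Big(\sum_j\Big|\sum_rf(\lambda_r(\theta_j))g_r(\theta_j)\Big|^2\Big)^{1/2}
\]
over monic polynomials of degree $m$.

We have $|\lambda_r(\theta_j)-\lambda_r(\theta)|\le C\sigma_rn/d$, while the
$\lambda_r(\theta)$ are at least $cn^2/d$ apart. By \eqref{bal}, it follows
that $Q(p_\theta)\le C\sqrt n\,\sigma(\theta)n/d$.

Let $\deg f<m$ and $F=\max_r|f(\lambda_r(\theta))|$. By Lagrange interpolation
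and \eqref{bal}, the coefficients of $f$ are $O(F/\sigma(\theta))$. Hence
$f(\lambda_r(\theta_j))=f(\lambda_r(\theta))+O(F/n)$, and $Q(f)\ge c\sqrt nF$.
For $f=q-p_\theta$ we have $Q(f)\le2Q(p_\theta)$, and therefore
$q(\lambda_r)/p'_\theta(\lambda_r)=O(n/d)$. Lemma \ref{roots} gives the first
claim. The second follows because every grid point is within $O(n^2/d)$ of one
treated in Step I.
\end{proof}

\section{Recovery of the operator and the signal on the integers}\label{sec5}

From now on $x\in\ell^2(\ZZ)$. We say that a collection of samples
\emph{determines} $(\ph,x)$ if no other pair of a low-pass symbol and a signal
in $\ell^2(\ZZ)$ produces the same samples. For two low-pass symbols, put
\[
W(\xi)=\prod_{k=0}^{m-1}\big(\ph(\xi)-\psi(\xi+k/m)\big).
\]
This function is even, continuous and of bounded variation, and
$W(\xi_r(\theta))=w_r(\theta)$.

\begin{lem}\label{W}
If $(\psi,x')$ and $(\ph,x)$ give the same $y_0,\dots,y_{m-1}$, then
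\[
S_m(B_\ph^mx-B_\psi^mx')=S_mB_Wx .
\]
If, in addition, $W=0$, then $(\psi,x')=(\ph,x)$.
\end{lem}

\begin{proof}
Expanding the product gives $W=\sum_{\ell\le m}a_\ell\ph^\ell$ and
$0=\sum_{\ell\le m}a_\ell\psi^\ell$, where $a_m=1$ and the functions $a_\ell$
are $\frac1m$-periodic. The operators $B_{a_\ell}$ commute with $S_m$, so
$S_mB_Wx=\sum_\ell B_{a_\ell}S_m(B_\ph^\ell x-B_\psi^\ell x')$. Only the term
$\ell=m$ survives. If $W=0$, then $w=0$ and $\psi=\ph$, and the Vandermonde
systems \eqref{zl} give $x'=x$.
\end{proof}

The negative results in this section rest on the following construction.

\begin{lem}\label{deform}
Let $\ph$ be regular, and let $v:(0,\frac12)\to\RR^m$ be a $C^1$ function with
compact support. For small $\eps$ there is a low-pass symbol $\psi$ with
$w=\eps v$, and it is $m$-consistent with $(\ph,x)$ for every $x$. If $M_sv=0$,
it is $(m+s)$-consistent.
\end{lem}

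\begin{proof}
Near the support of $v$, the $\lambda_r$ are uniformly separated and their
derivatives are bounded away from zero. Simple roots depend smoothly on the
coefficients. So the roots given by Lemma \ref{roots} satisfy
$\|\mu_r-\lambda_r\|_{C^1}=O(\eps)$, and $\mu_r=\lambda_r$ off the support.
Hence $\psi(\xi_r)=\mu_r$ defines a low-pass symbol. The map
$(g_r)\mapsto(g_r')$ in Lemma \ref{rel} is bounded uniformly in $\theta$, so
the $g'_r$ define a signal $x'\in\ell^2(\ZZ)$.
\end{proof}

We use the notion of ``almost every'' from \cite{HSY}. A Borel set
$X\subset\ell^2(\ZZ)$ is \emph{prevalent} if there is a random vector $v$ with
values in a compact set such that, for each $x_0$, almost surely $x_0+v\in X$.
Prevalent sets are dense. The next lemma is the version of the phenomenon from
\cite{FOSZ} that was mentioned in the introduction.

\begin{lem}\label{translates}
Let $E\subset\ZZ$ be infinite, and let $X_E$ be the set of $x\in\ell^2(\ZZ)$
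whose translates $x(n+\cdot)$, $n\in E$, span a dense subspace of
$\ell^4(\ZZ)$. Then $X_E$ is a prevalent $G_\delta$ set.
\end{lem}

\begin{proof}
Let $e_t$, $t\in\ZZ$, be the standard basis. The condition that some finite
combination of the translates is at distance less than $1/k$ from $e_t$ is open
in $x$. Thus $X_E$ is a $G_\delta$ set.

Let $(t_k)_{k\ge1}$ contain every integer infinitely often. Choose disjoint
sets $F_k\subset E+t_k$ with $|F_k|=64^k$, and independent random signs $b_n$.
The vector
\[
v=\sum_k16^{-k}\sum_{n\in F_k}b_ne_n
\]
takes values in a compact subset of $\ell^2(\ZZ)$. Given $x_0$, put $x=x_0+v$
and
\[
f_k(t)=4^{-k}\sum_{n\in F_k}b_n\,x(n+t).
\]
The contribution of $v$ to $f_k(0)$ is exactly $1$. For fixed $t\ne0$, the
products $b_nb_{n+t}$ are independent random signs, because the edges
$\{n,n+t\}$ form no cycle. We apply Khintchine's inequality separately to the
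contributions of $x_0$ and $v$, and obtain
$\mathbb E|f_k(t)-e_0(t)|^4\le CD_k(t)^2$, where
\[
D_k(t)=16^{-k}\sum_{n\in F_k}\big(|x_0(n+t)|^2+|v(n+t)|^2\big)
\]
is not random. With a constant depending on $x_0$, we have
$\sup_tD_k(t)\le C16^{-k}$ and $\sum_tD_k(t)\le C4^k$. Hence
$\mathbb E\|f_k-e_0\|_4^4\le C4^{-k}$, and almost surely
$\|f_k(\cdot-t_k)-e_{t_k}\|_4\to0$. Each $f_k(\cdot-t_k)$ is a combination of
the translates $x(n+\cdot)$ with $n\in E$, so $x\in X_E$.
\end{proof}

\begin{thm}\label{sparse}
Let $E\subset m\ZZ$, and consider the samples $y_0,\dots,y_{m-1}$ together with
$y_m(n)$, $n\in E$.
\begin{enumerate}
\item If $E$ is infinite, these samples determine $(\ph,x)$ for every low-pass
$\ph$ and every $x$ in the prevalent dense $G_\delta$ set $X_E$.
\item If $E$ is finite and $\ph$ is regular, they do not determine $(\ph,x)$
for any $x$.
\end{enumerate}
\end{thm}

\begin{proof}
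Let $(\psi,x')$ produce the same samples, and let $h$ be the convolution kernel
of $B_W$. Since $W$ is even and of bounded variation, $h$ is even and
$h(t)=O(1/|t|)$. In particular, $h\in\ell^{4/3}=(\ell^4)^*$. Lemma \ref{W}
gives $\sum_th(t)x(n+t)=0$ for $n\in E$. If $x\in X_E$, then $h=0$, and the
same lemma proves (1).

If $E$ is finite, the equations $(B_Wx)(n)=0$, $n\in E$, are finitely many
real-linear conditions on $w$. They have a nonzero $C^1$ solution with compact
support in $(0,\frac12)$. Lemmas \ref{deform} and \ref{W} now prove (2).
\end{proof}

Theorem \ref{sparse} is a statement about uniqueness, and it makes no claim of
stability. Its exceptional set also differs from that of \cite{T}, where $2m$
levels suffice as soon as $\hat x\ne0$ almost everywhere. One additional level
is enough because a typical $\hat x$ is rougher than any monotone function. Our
last result shows exactly how much roughness is needed in a natural scale of
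random signals.

\begin{thm}\label{decay}
Let $x(n)=(1+|n|)^{-\alpha}\zeta_n$, where $\alpha>\frac12$ and the $\zeta_n$
are independent standard Gaussian variables in $\FF$. Let $\ph$ be regular.
Almost surely, the least $L$ for which $y_0,\dots,y_{L-1}$ determine $(\ph,x)$
is
\[
m+1\quad\text{if }\alpha\le\tfrac32,\qquad\qquad
L_*\quad\text{if }\alpha>\tfrac32 .
\]
For $\alpha\le\frac32$, almost surely $m+1$ levels suffice for all low-pass
symbols simultaneously.
\end{thm}

\begin{proof}
By Theorem \ref{sparse}(2), $m$ levels never suffice. We shall use the
classical fact that a Fourier series with independent centered Gaussian
coefficients of standard deviation $O(|n|^{-\beta})$, $\beta>\frac12$, almost
surely represents a continuous function \cite{K}.

Let $\alpha>\frac32$. Then almost surely $\hat x\in C^1$. If $\kappa s<m$, take
an interval on which $M_s(\theta)$ has its maximal rank. On a subinterval,
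Cramer's rule provides a nowhere vanishing $C^1$ solution of $M_sv=0$. We
multiply it by a cutoff function and apply Lemma \ref{deform} to see that $m+s$
levels do not suffice. Now let $\kappa s\ge m$. For fixed $\theta$, the
Gaussian vector $(g_r(\theta))_r$ is nondegenerate, since finitely supported
signals realize all of its possible values. By Lemma \ref{rank} and Fubini's
theorem, almost surely $M_s(\theta)$ is injective for almost every $\theta$.
Then $W=0$ for every consistent symbol, and Lemma \ref{W} applies.

Let $\alpha\le\frac32$. The functions
$X_j(\theta)=\sum_nx(mn+j)e^{-2\pi in\theta}$, $0\le j<m$, are almost surely
continuous. Fix a nonzero smooth function $\chi\ge0$ supported in $(1,2)$, and
put $K_k(t)=\sum_n\chi(2^{-k}n)e^{2\pi int}$. Poisson summation gives
$\int_{-1/2}^{1/2}|tK_k(t)|\,dt\le C2^{-k}$. Define
\[
Z_{k,j}(\theta)=\int_{-1/2}^{1/2}X_j(\theta+t)K_k(t)\,dt
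=\sum_n\chi(2^{-k}n)\,x(mn+j)\,e^{-2\pi in\theta}.
\]
For fixed $\theta$ these are independent centered Gaussian variables with
values in $\CC$. For large $k$ we have $\mathbb E|Z_{k,j}|^2\asymp s_k^2$,
where $s_k=2^{k(1/2-\alpha)}\ge2^{-k}$. Given $j$ and an integer $T$, the event
\[
|Z_{k,j}|\ge Ts_k,\qquad |Z_{k,l}|\le s_k\quad\text{for all }l\ne j
\]
has probability bounded below for large $k$, so almost surely it occurs
infinitely often. Given $v\in\CC^m\setminus\{0\}$, we apply this to an index
$j$ at which $|v_j|$ is largest. By Fubini's theorem, we conclude that almost
surely, for almost every $\theta$,
\begin{equation}\label{rough}
\sup_k2^k\Big|\sum_jv_jZ_{k,j}(\theta)\Big|=\infty\qquad
\text{for all }v\in\CC^m\setminus\{0\}.
\end{equation}
This event does not involve $\ph$.

Suppose that $(\psi,x')\neq(\ph,x)$ gives the same $y_0,\dots,y_m$. By Lemma
\ref{W}, we have $W\ne0$ and $S_mB_Wx=0$. The latter identity reads
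$\sum_jV_jX_j=0$, where
\[
V_j(\theta)=\frac1m\sum_{l=0}^{m-1}W\Big(\frac{\theta+l}m\Big)
e^{-2\pi ij(\theta+l)/m}.
\]
The function $V=(V_j)$ is continuous, of bounded variation, and not identically
zero. So there is a point $\theta$ at which \eqref{rough} holds, $V$ is
differentiable, and $v=V(\theta)\ne0$. At this point,
\[
\sum_jv_jX_j(\theta+t)=\sum_j\big(V_j(\theta)-V_j(\theta+t)\big)X_j(\theta+t)
=O(|t|).
\]
Integrating against $K_k$ gives $\sum_jv_jZ_{k,j}(\theta)=O(2^{-k})$, which
contradicts \eqref{rough}.
\end{proof}

\end{document}
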